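# Iterative Thresholding at the Edge of Stability: Dimension-Free Robust Learning without a Spectral Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient descent with a large step size, combined with the removal of high-loss samples, withstands arbitrary corruption of both covariates and labels. Clean samples satisfy
$$y=\sigma(w^*\cdot x)+\xi,$$
where $x$ is sub-Gaussian and $\xi$ is sub-Gaussian noise of variance $\nu^2$. An adversary replaces an $\epsilon$ fraction of them. Earlier guarantees for iterative thresholding need clean covariates, a separate spectral filter, or $\epsilon\lesssim d^{-1/2}$.

For isotropic linear regression, we determine how robustness depends on the step size $\eta$. Our algorithm has error
$$O\Big(\nu\sqrt{\epsilon\log(1/\epsilon)\,(2/\eta-1)}\Big),$$
and we prove a matching lower bound for it. At $\eta=2-\Theta(\epsilon\log(1/\epsilon))$ the error is $O(\nu\epsilon\log(1/\epsilon))$, which is minimax up to the logarithm. The algorithm uses $O(d/\epsilon^2)$ samples and a number of gradient steps polylogarithmic in $d$. We obtain the same near-minimax error for ReLU, leaky-ReLU, sigmoidal and noisy sign neurons.

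## 1 Introduction

Iterative thresholding trains a model while discarding the samples that it fits worst. It needs only losses and gradient steps, and it is provably robust to corrupted labels [4, 5, 21]. Corrupted covariates are harder, because an outlier can have a small loss and a large influence. The known efficient defenses therefore inspect the spectrum of the covariates or of the per-sample gradients [8, 10, 19]. This paper asks whether iterative thresholding needs that help.

**Definition 1 (Strong $\epsilon$-Contamination Model).** An adversary sees $N$ independent clean samples and replaces $k=\epsilon N$ of them by arbitrary pairs $(x_i,y_i)$. We write $Q$ for the $k$ replaced indices and $P$ for the rest. The learner knows neither set.

Rathnashyam and Gittens analyzed thresholding directly in this model. We state their result for isotropic covariates, with $B$ and the restriction on $\epsilon$ as they enter the proofs.

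**Theorem 2 ([20]).** *Suppose that corrupted covariates have squared norm at most $B$ and that $\epsilon\lesssim B^{-1/2}$. Thresholded gradient descent has error $O(\nu\epsilon\sqrt{B\log(1/\epsilon)})$ for linear regression. For ReLU and leaky-ReLU neurons there is an additional term $O(\nu\sqrt{\epsilon\log(1/\epsilon)})$.*

Clean covariates have squared norm about $d$, so a norm check can enforce only $B\approx d$. The resulting restriction is real: Section 3.2 shows that their linear regression algorithm fails completely at $\epsilon=4/\sqrt d$.

### 1.1 Contributions

We remove the dimension dependence by taking large steps and making deletions permanent. Outliers that have small loss and still bias the fit must make the training loss sharp. Gradient descent cannot settle where the sharpness exceeds $2/\eta$. It oscillates along the sharp direction, and this raises the losses of the responsible outliers until thresholding removes them.

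1. **Linear regression (Theorem 7).** Gradient descent with thresholding, restarted after each deletion, has dimension-free error and breakdown point. It runs in nearly linear time when $\epsilon$ and the condition number are fixed.
2. **The role of the step size (Theorem 9).** The dependence of the error and of the breakdown point on $\eta$ is tight up to constants. Small steps, or an exact least squares solve, destroy the guarantee.
3. **Neurons (Theorems 13 and 14).** A single training loop reaches near-minimax error for monotone neurons, and a two-stage variant does so in nearly linear time. This determines, up to a logarithm, the minimax rates asked for in [20]. It also covers their open case of the noisy sign activation, for bounded weights.

**Table 1.** Guarantees for isotropic covariates, omitting constants that depend on the activation.

| Reference | Model | Corrupted covariates | Error |
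|---|---|---|---|
| [5, 21] | linear | not allowed | $\nu$ |
| [4] | linear | spectral filter | $\nu\epsilon\log(1/\epsilon)$ |
| [20] | linear | thresholding, $\epsilon\lesssim d^{-1/2}$ | $\nu\epsilon\sqrt{d\log(1/\epsilon)}$ |
| [20] | neuron | thresholding, $\epsilon\lesssim d^{-1/2}$ | $\nu(\sqrt\epsilon+\epsilon\sqrt d)\sqrt{\log(1/\epsilon)}$ |
| [7] | smooth neuron, Gaussian $x$ | spectral subroutines | $\nu\sqrt\epsilon$ |
| This paper | linear or neuron | thresholding, $\epsilon\le c$ | $\nu\epsilon\log(1/\epsilon)$ |

**Paper Outline.** Section 2 gives notation and related work. Section 3 states the algorithms and results. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Mathematical Notation and Background

**Notation.** The constants $c,C$, and those hidden by $O(\cdot)$, depend only on the sub-Gaussian constant $K$ below. The matrix $X$ has rows $x_i$. For $S\subseteq[N]$ and $a,a'\in\mathbb R^N$, put
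$$\langle a,a'\rangle_S=\frac1N\sum_{i\in S}a_ia_i',\qquad \|a\|_S^2=\langle a,a\rangle_S,\qquad \Sigma_S=\frac1N\sum_{i\in S}x_ix_i^\top .$$
For a positive definite matrix $A$, put $\|u\|_A^2=u^\top Au$. Unmarked norms are Euclidean or spectral.

The residuals are $r_i(w)=\sigma(w\cdot x_i)-y_i$. We train on the convex matching risk [3],
$$\mathcal R_S(w)=\frac1N\sum_{i\in S}\int_0^{w\cdot x_i}(\sigma(z)-y_i)\,dz,\qquad \nabla\mathcal R_S(w)=\frac1N\sum_{i\in S}r_i(w)x_i .$$
For $\sigma(z)=z$ this is half the squared loss, up to an additive constant.

**Definition 3 (Sub-Gaussian Data).** Clean samples satisfy $\mathbf E[xx^\top]=\Sigma$, $\mathbf E[\xi x]=0$ and $\mathbf E\xi^2=\nu^2$. For all $(u,a)$,
$$\|u\cdot x+a\xi\|_{\psi_2}\le K\big(\|u\|_\Sigma^2+a^2\nu^2\big)^{1/2}.$$
The learner knows bounds $0\prec\mu I\preceq\Sigma\preceq LI$. We put $\kappa=L/\mu$.

**Parameters.** Fix $\delta\le 1/2$ and assume $N\ge2(d+\log(1/\delta))/\epsilon$. Let $\gamma\le1/2$ be the activation constant of Property 11 below. For linear regression, $\gamma=1/2$. For a large constant $C_0$, define
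$$\theta=C_0\epsilon\log(1/\epsilon),\qquad \omega=\theta+C_0\sqrt{\frac{d+\log(1/\delta)}N},\qquad \tau=\frac{3000\,\theta}{\gamma^2}.$$
We always assume $\tau\le c$, which implies $\omega\le\gamma/8$.

**Lemma 4 (Regularity).** *With probability $1-\delta$, the following hold for all $(u,a)$, where $q=\|u\|_\Sigma^2+a^2\nu^2$:*
$$\|Xu+a\xi\|_H^2\le\theta q\qquad\text{if }H\subseteq P,\ |H|\le5k,\tag{R1}$$
$$\big|\|Xu+a\xi\|_G^2-q\big|\le\omega q\qquad\text{if }G\subseteq P,\ |G|\ge N-5k.\tag{R2}$$

By polarization, (R2) gives $|\langle Xu,\xi\rangle_G|\le\omega\nu\|u\|_\Sigma$.

**Definition 5 (Admissible Step Size).** For $\eta>0$ put
$$\Lambda=2/\eta,\qquad g=1-L/\Lambda,\qquad s=\Lambda/\mu-1.$$
For a large constant $C_1$, we call $\eta$ *admissible* if
$$g\ge C_1(\tau+\omega)\qquad\text{and}\qquad C_1\tau(1+s)\le\gamma^2.$$
Given a noise floor $\nu_0\ge0$ chosen by the user, the target error is
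$$\mathcal E=\gamma^{-1}(\nu+\nu_0)\big(\sqrt{\tau s}+\omega\big).$$

### 2.2 Related Work

Filtering was introduced by Diakonikolas et al. [8]. Pensia, Jog and Loh [19] filter the covariates and then run a classical estimator. For isotropic Gaussian linear regression their error is $O(\nu\epsilon\sqrt{\log(1/\epsilon)})$, slightly below ours.

For Gaussian covariates with unknown covariance, Adil et al. [1] obtain error $O(\nu\sqrt{\kappa\epsilon})$ in nearly linear time from $\widetilde O(d/\epsilon^4)$ samples, provided $\kappa\epsilon\lesssim1$. They give evidence that efficient algorithms with few samples can improve neither the error nor the condition. Corollary 8 matches both up to logarithms, with $O(d/\epsilon)$ samples.

For neurons with additive noise and corrupted covariates, the best earlier bounds we know are of order $\nu\sqrt\epsilon$. The result of Das, Chatterjee and Batra [7] also allows heavy-tailed noise and some non-monotone activations, which ours does not.

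Estimators that minimize a scale of the residuals, including least trimmed squares, have worst-case bias of order at least $\nu\sqrt\epsilon$ [13, 23]. Our algorithm also selects samples only by their residuals. It can do better because its step size encodes knowledge of $\Sigma$.

We borrow several tools. Deleting in proportion to a score comes from the randomized filter [10]. Trace potentials for filters based on explicit power iteration appear in [11, 14, 15]. The sharpness bound $2/\eta$ is studied in [2, 6, 22], and almost sure avoidance of unstable points in [17]. Descent on $\mathcal R_S$ is GLMtron [16]. Our indefinite Lyapunov function follows the approach of dominance theory in control [12]. To our knowledge, it is new that the instability of training can replace the filter.

## 3 Iterative Thresholding with Large Steps

### 3.1 Warm-up: Linear Regression

The usual thresholding operator skips the $k$ largest losses for one step. Ours deletes from the same $k$ samples, but permanently, and only when their total loss is too large.

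**Definition 6 (Permanent Thresholding Operator).** For losses $\zeta\in\mathbb R_{\ge0}^N$, write $\zeta(H)=\frac1N\sum_{i\in H}\zeta_i$ and
$$\mathsf m=\nu_0^2+\min\{\zeta(G):G\subseteq[N],\ |G|=N-k\}.$$
Let $H(S)$ consist of the $k$ indices of $S$ with the largest losses. The operator $\mathrm{Trim}(S,\zeta)$ does nothing if $\zeta(H(S))\le2\tau\mathsf m$. Otherwise it repeatedly deletes from $S$ one index of $H(S)$, drawn with probability proportional to $\zeta_i$, until $\zeta(H(S))\le\tau\mathsf m$.

> **Algorithm 1: Large-Step Iterative Thresholding for Linear Regression**
>
> **Input:** data, step size $\eta$, run length $T$, initialization scale $\alpha$.
>
> 1. Set $S\leftarrow\mathrm{Trim}([N],r(0)^2)$.
> 2. Start a run by drawing $w_0\sim\mathcal N(0,\alpha^2I)$.
> 3. For $t=0,\dots,T$:
>    - Set $S\leftarrow\mathrm{Trim}(S,r(w_t)^2)$. If a sample was deleted, go to line 2.
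>    - Set $w_{t+1}\leftarrow w_t-\eta\nabla\mathcal R_S(w_t)$.
>
> **Return:** $\widehat w=(w_{T-1}+w_T)/2$.

**Runtime.** Each step, including thresholding, takes $O(Nd+N\log N)$ arithmetic operations.

**Theorem 7.** *Let $\sigma(z)=z$, let $\eta$ be admissible, and let $\nu_0>0$. Choose $\alpha\ge4(\|w^*\|_\Sigma+\nu+\nu_0)/\sqrt\mu$ and*
$$\ell=\log\frac{N\alpha\sqrt L}{\delta\nu_0},\qquad T=\Big\lceil C\Big(\frac1g+\frac1{\eta\mu}\Big)\ell\Big\rceil .$$
*Against every adversary, with probability $1-O(\delta)$, Algorithm 1 stops after $O(\min\{\epsilon NT,\ T^5\ell^2/\epsilon\})$ gradient steps and*
$$\|\widehat w-w^*\|_\Sigma=O(\mathcal E).$$

Neither the error nor the runtime depends on the size of the outliers. Substituting two step sizes gives the following bounds.

**Corollary 8.** *(a) If $\kappa\epsilon\log(1/\epsilon)\le c$, then $\eta=1/L$ gives error $O\big((\nu+\nu_0)\sqrt{\kappa\epsilon\log(1/\epsilon)}\big)$.*

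*(b) If $\mu=L=1$, $\epsilon\le c$ and $N\ge(d+\log(1/\delta))/\epsilon^2$, then $\eta=2-C\epsilon\log(1/\epsilon)$ gives error $O\big((\nu+\nu_0)\epsilon\log(1/\epsilon)\big)$.*

**Proof sketch of Theorem 7.** If $\|\Sigma_S\|$ is noticeably larger than $2/\eta$, the iterates align with directions of more curvature than the inliers can supply. The outliers then carry excess loss, which triggers a deletion. A completed run therefore forces $\Sigma_{S\cap Q}\preceq O(s)\Sigma$. The surviving outliers also carry only an $O(\tau)$ fraction of the loss. By Cauchy–Schwarz, their gradient has relative size $O(\sqrt{\tau s})$. A family of monotone potentials bounds the number of restarts. The full proof is in Appendix A.1.

### 3.2 The Step Size Determines the Error

**Theorem 9.** *Let $\sigma(z)=z$, $\mu=L=1$ and $N\ge(d+\log(1/\delta))/\epsilon^2$. Fix $\epsilon,\eta,\nu,\nu_0,\alpha$ and $\|w^*\|>0$, with $s=2/\eta-1\ge C_1\tau$ and $|\eta-1|\ge1/4$. Suppose that*
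$$\|w^*\|\le\tfrac14\nu\sqrt{\theta s}\qquad\text{or}\qquad\theta s\ge10 .$$
*On the event of Lemma 4, there is a corruption with the following property. With probability tending to one as $d\to\infty$, Algorithm 1 run with $T=\infty$ never deletes a sample and converges to $0$.*

The proof is in Appendix A.2. The first case matches the error in Theorem 7. The second shows that the error is unbounded once $\eta\le c\,\epsilon\log(1/\epsilon)$, which matches the lower end of the admissible range. On the same data, exact least squares returns $0$ and Trim accepts it. Thus gradient descent is statistically better here than a full solve.

The linear algorithm of [20] starts at $0$ and skips the $k$ largest losses at each step. It fails for every step size. Take $\Sigma=I$ and suppose the $|y_i|$ are distinct. Let $G$ be $P$ without its $k$ largest values of $|y_i|$, and let $y_0=\frac12\max_{i\in G}|y_i|$. Place every outlier at
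$$(x,y)=\big(\nabla\mathcal R_G(0)/(\epsilon y_0),\ y_0\big).$$
That algorithm keeps $G\cup Q$, computes a zero gradient, and never moves. By (R2), $\|x\|\le4/\epsilon$. This is at most $\sqrt d$ when $\epsilon\ge4/\sqrt d$.

### 3.3 Activation Functions

Let $b=\sup\sigma-\inf\sigma\in(0,\infty]$. For a weight vector $w$, write
$$\Delta=w-w^*,\qquad D=\|\Delta\|_\Sigma,\qquad \bar D=\min(D,b),\qquad h_i=\sigma(w\cdot x_i)-\sigma(w^*\cdot x_i).$$

**Property 10.** $\sigma$ is nondecreasing and $1$-Lipschitz.

**Property 11.** $\langle h,X\Delta\rangle_G\ge\gamma D\bar D$ for every $w$ and every $G\subseteq P$ with $|G|\ge N-5k$.

**Lemma 12.** *Under Property 10, Property 11 holds with probability $1-O(\delta)$ in each of these cases.*

1. *Linear or leaky-ReLU: if $\sigma'\ge a>0$ almost everywhere, take $\gamma=a/2$.*
2. *ReLU: if $x$ and $-x$ have the same law, take $\gamma=c$.*
3. *Sigmoidal: if $b<\infty$ and $\sigma'(z)\ge a>0$ for $|z|\le C\|w^*\|_\Sigma+b$, take $\gamma=ca$.*

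The third case covers labels $y=\operatorname{sign}(w^*\cdot x+\xi')$ with independent $\xi'\sim\mathcal N(0,1)$. Take $\sigma(z)=\mathbf E\operatorname{sign}(z+\xi')$ and $\xi=y-\sigma(w^*\cdot x)$. This noise is bounded and conditionally centered, so Definition 3 holds with $K$ depending also on $\|w^*\|_\Sigma$.

### 3.4 Learning Non-Linear Neurons

An outlier on a flat part of $\sigma$ adds to the gradient of $\mathcal R_S$ without adding curvature. To make it visible, we linearize the neuron with unit slope at the average of the last two iterates.

> **Algorithm 2: Large-Step Iterative Thresholding for a Neuron**
>
> **Input:** data, $\sigma$, step size $\eta$, any $\alpha>0$.
>
> Set $S=[N]$ and draw $w_{-1},w_0\sim\mathcal N(0,\alpha^2I)$ independently. Throughout, $\bar w=(w_t+w_{t-1})/2$ and $v=(w_t-w_{t-1})/2$. For $t=0,1,\dots$:
>
> 1. Set $S\leftarrow\mathrm{Trim}(S,\zeta)$, where $\zeta_i=r_i(\bar w)^2+(x_i\cdot v)^2$.
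> 2. If a sample was deleted, add independent $\mathcal N(0,\alpha^2I)$ vectors to $w_{t-1}$ and $w_t$.
> 3. Set $w_{t+1}\leftarrow w_t-\frac\eta N\sum_{i\in S}\big(r_i(\bar w)+x_i\cdot v\big)x_i$.

The score $\zeta_i$ is the mean of the linearized losses at the two iterates. For linear $\sigma$, line 3 is ordinary gradient descent.

**Theorem 13.** *Assume Properties 10 and 11, the event of Lemma 4, and $\mathcal E\le b/C_1$. For all but finitely many admissible $\eta$, with probability $1-\delta$, the iterates of Algorithm 2 converge to a point $\widehat w$ with*
$$\|\widehat w-w^*\|_\Sigma\le32\,\mathcal E .$$

Here $\nu_0=0$ is allowed, so recovery is exact without noise. The exceptional step sizes depend on the data. Drawing $\eta$ at random from any small interval avoids them.

**Proof sketch.** The set $S$ is eventually constant. Since Trim is then idle, an energy function limits the iterates to polynomial growth. If $\|\Sigma_S\|>2/\eta$, an indefinite quadratic form shows that almost every orbit grows faster than this. Hence $\|\Sigma_S\|<2/\eta$. The same form is then positive definite and proves convergence. The full proof is in Appendix B.1.

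Theorem 13 gives no rate. For a finite-time guarantee, we can use Algorithm 1 as the preprocessing step in the two-stage approach of [19].

**Theorem 14.** *Assume Properties 10 and 11, an admissible $\eta$, $0<\mathcal E\le b/C_1$ and $\|w^*\|\le R$. Run Algorithm 1 with the identity activation, all labels set to zero, noise floor $1$ and $\alpha=4/\sqrt\mu$. Keep its final set $S$. Then, using the original labels and starting from $w=0$, repeat*
$$S\leftarrow\mathrm{Trim}(S,r(w)^2),\qquad w\leftarrow w-\tfrac\eta8\nabla\mathcal R_S(w).$$
*With probability $1-O(\delta)$, we have $\|w-w^*\|=O(\mathcal E/\sqrt\mu)$ after*
$$O\Big(\frac{1+R\sqrt\mu/b}{\gamma\eta\mu}\,\log\Big(2+\frac{R\sqrt\mu}{\mathcal E}\Big)\Big)$$
*further steps.*

Take $\mu=L=1$, $\nu_0\le\nu$, $N\ge(d+\log(1/\delta))/\epsilon^2$ and $g=\Theta(\tau)$. Both theorems then give error $O(\gamma^{-3}\nu\epsilon\log(1/\epsilon))$.

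For fixed $\gamma$ this is optimal up to the logarithm. With Gaussian noise, the laws of $(x,y)$ under $w$ and $w^*$ are within total variation distance $D/(\sqrt{2\pi}\nu)$. The standard two-point argument [10] therefore forces error $\Omega(\nu\epsilon)$.

## 4 Discussion

With permanent deletions, the step size of gradient descent controls its robustness. Near the stability limit, thresholding by loss is almost minimax under strong contamination.

Three questions remain. First, we have no convergence rate for Algorithm 2, and the power of $T$ in Theorem 7 is probably far from optimal. Second, we proved that large steps are necessary for our rule, but not that every memoryless thresholding rule fails. Third, our analysis uses convexity of the matching risk, so networks with hidden layers need a new argument.

## A Proofs for Linear Regression

**Notation.** We work on the event of Lemma 4. Put
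$$\rho(w,v)^2=\bar D^2+\nu^2+\nu_0^2+\|v\|_\Sigma^2,\qquad\rho(w)=\rho(w,0).$$
Call $S$ *flat* if $\|\Sigma_S\|\le(1+g)\Lambda$. The first two lemmas hold for every activation with Properties 10 and 11.

**Lemma 15.** *Let $\zeta_i=r_i(w)^2+(x_i\cdot v)^2$ and $\rho=\rho(w,v)$. Let $S'=\mathrm{Trim}(S,\zeta)$.*

*(a) Any set $H$ of at most $k$ inliers has $\zeta(H)\le2\theta\rho^2$. Also, $4\theta\rho^2\le\tau\mathsf m\le3\tau\rho^2$.*

*(b) We have $\zeta(S'\cap Q)\le6\tau\rho^2$ and $\zeta(S')\le4\rho^2$.*

*(c) If $S'\ne S$, then $\zeta(S\setminus S')\ge\frac\tau3(\nu_0^2+\zeta(S))$.*

*(d) With probability $1-\delta$, any adaptive sequence of such calls deletes fewer than $4k$ samples in total.*

**Proof.** (a) On inliers, $r_i=h_i-\xi_i$ and $|h_i|\le\min(|x_i\cdot\Delta|,b)$. Thus (R1) bounds $\zeta(H)$, and (R2) gives $\mathsf m\le\nu_0^2+\zeta(P)\le3\rho^2$.

For the lower bound, let $G$ be the inliers in the set defining $\mathsf m$, so $|G|\ge N-2k$. Put $p=\|r(w)\|_G$. Pairing $r(w)$ with $X\Delta$ and using Property 11 gives $2p\ge\gamma\bar D-\omega\nu$. The triangle inequality gives $p\ge\nu/2-2\bar D$. Since $\omega\le\gamma/8$, these imply $\bar D\le6p/\gamma$ and $\nu\le26p/\gamma$. Also $\|Xv\|_G\ge\|v\|_\Sigma/2$. Hence $\mathsf m\ge\gamma^2\rho^2/712$, which proves (a).

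(b) There are at most $k$ outliers, so $\zeta(S'\cap Q)\le\zeta(H(S'))\le2\tau\mathsf m$. Only $k$ indices lie outside the set defining $\mathsf m$, so
$$\nu_0^2+\zeta(S')\le\mathsf m+\zeta(H(S')).$$
Both claims now follow from (a).

(c) The deletion lowers $\zeta(H(\cdot))$ from above $2\tau\mathsf m$ to at most $\tau\mathsf m$, so $\zeta(S\setminus S')\ge\tau\mathsf m$. The last display gives $\nu_0^2+\zeta(S')\le2\mathsf m$. Together these prove (c).

(d) Just before each individual deletion, $\zeta(H(S))>4\theta\rho^2$. By (a), the deleted sample is an outlier with conditional probability at least $1/2$. Among $4k$ deletions, at most $k$ can be outliers. By Azuma's inequality this has probability at most $e^{-k/2}\le\delta$. ∎

From now on we stop the analysis if $4k$ deletions occur. Thus (R2) and Property 11 always apply to $S\cap P$, and $\Sigma_S\succeq\Sigma/2$.

**Lemma 16.** *Let $\eta$ be admissible, let $S$ be flat, and suppose $\|r(w)\|^2_{S\cap Q}\le200\tau\rho(w)^2$. Then $\nabla\mathcal R_S(w)=Y+Z$, where*
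$$Y\cdot\Delta\ge\gamma D\bar D,\qquad\|Y\|^2\le2L\,Y\cdot\Delta,$$
$$\|Z\|_{\Sigma^{-1}}\le30\sqrt{\tau s}\,\rho(w)+\omega\nu\le\frac{\gamma\bar D}{16}+30\gamma\mathcal E.\tag{1}$$

**Proof.** Take $Y=\frac1N\sum_{i\in S\cap P}h_ix_i$. The first bound is Property 11. The second follows from $\|\Sigma_{S\cap P}\|\le2L$ and $h_i^2\le h_i\,x_i\cdot\Delta$.

We have $\omega\le g\le g(1+s)=(\Lambda-L)/\mu\le s$. Flatness and (R2) therefore give
$$\Sigma_{S\cap Q}\preceq(1+g)\Lambda I-(1-\omega)\Sigma\preceq\big((1+g)(1+s)-1+\omega\big)\Sigma\preceq4s\Sigma.$$
For any $u$, Cauchy–Schwarz now yields
$$|Z\cdot u|=\big|\langle r(w),Xu\rangle_{S\cap Q}-\langle\xi,Xu\rangle_{S\cap P}\big|\le\big(2\sqrt{200\tau s}\,\rho(w)+\omega\nu\big)\|u\|_\Sigma.$$
The last inequality in (1) uses $\rho(w)\le\bar D+\nu+\nu_0$ and admissibility. ∎

### A.1 Proof of Theorem 7

During a run, $S$ is fixed. Let $w_S$ be its least squares solution, and put $M=I-\eta\Sigma_S$ and $e=w_0-w_S$. Then
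$$w_t=w_S+M^te,\qquad\|r(w_t)\|_S^2=\|r(w_S)\|_S^2+\|XM^te\|_S^2.\tag{2}$$
After line 1, Lemma 15(b) gives $\|Xw_S\|_S\le\|y\|_S\le2\rho(0)$ for every later $S$. Hence $\|w_S\|\le\alpha$ and $\rho(w_S)\le2\alpha\sqrt L$. Admissibility also shows that $1/g$, $1/\tau$ and $\Lambda/\mu$ are at most $N$.

There are at most $4k\le N$ runs, and each draws $w_0$ independently of its set $S$. With probability $1-O(\delta)$, in every run $\|e\|\le\alpha\exp(O(\ell))$ and the component of $e$ along a top eigenvector of $\Sigma_S$ has size at least $\alpha\delta/N$.

**Step 1: A completed run has a flat set.** Suppose $S$ is not flat, and let $z=M^Te$. Then $\|z\|\ge(1+2g)^T\alpha\delta/N$. The projection of $z$ onto eigenvalues of $\Sigma_S$ at most $\Lambda$ has norm at most $\|e\|$. By the choice of $T$,
$$\|z\|\ge100\alpha/g,\qquad\|Xz\|_S^2\ge(1-g/4)\Lambda\|z\|^2.$$
On the other hand, $\rho(w_T)\le\sqrt L(\|z\|+2\alpha)$. Trim was idle at $w_T$, so (2), (R2) and Lemma 15(b) give
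$$\|Xz\|_S^2\le(1+\omega+6\tau)\rho(w_T)^2\le(1+g/2)L\|z\|^2\le(1-g/2)\Lambda\|z\|^2.$$
This is a contradiction.

**Step 2: A completed run is accurate.** Put $v=(w_T-w_{T-1})/2=-\frac\eta2\Sigma_SM^{T-1}e$ and $\rho=\rho(\widehat w)$. Let $v_0$ be the projection of $v$ onto eigenvalues of $\Sigma_S$ below $(1-g/2)\Lambda$. On that subspace $M$ has norm at most $1-\min(g,\eta\mu/2)$. The choice of $T$ therefore gives $\Lambda\|v_0\|^2\le g\tau\nu_0^2$.

Averaging Lemma 15(b) at $w_{T-1}$ and $w_T$ gives
$$\|r(\widehat w)\|_{S\cap Q}^2+\|Xv\|^2_{S\cap Q}\le6\tau(\rho^2+L\|v\|^2).\tag{3}$$
Combining this with (R2),
$$(1-g/2)\Lambda\|v\|^2-g\tau\nu_0^2\le\|Xv\|_S^2\le(1-3g/4)\Lambda\|v\|^2+6\tau\rho^2.$$
Hence $g\Lambda\|v\|^2\le28\tau\rho^2$. In particular $L\|v\|^2\le\rho^2$, so (3) shows that Lemma 16 applies at $\widehat w$.

The update rule gives $\nabla\mathcal R_S(\widehat w)=(\Sigma_S-\Lambda I)v$. By flatness,
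$$\|\nabla\mathcal R_S(\widehat w)\|^2_{\Sigma^{-1}}\le\frac{g^2\Lambda^2\|v\|^2+\Lambda^2\|v_0\|^2}{\mu}\le29\tau\rho^2\frac{g\Lambda}\mu\le29\tau s\rho^2.$$
Using (1) for both terms,
$$\gamma D\le\|Y\|_{\Sigma^{-1}}\le\|\nabla\mathcal R_S(\widehat w)\|_{\Sigma^{-1}}+\|Z\|_{\Sigma^{-1}}\le\gamma D/8+60\gamma\mathcal E.$$
Thus $D=O(\mathcal E)$.

**Step 3: Counting the runs.** The bound $O(\epsilon NT)$ on the number of steps follows from Lemma 15(d). We now prove the other bound.

At the start of the first run, $r_i(w_0)$ is Gaussian with standard deviation $\alpha\|x_i\|$. With probability $1-\delta$, every $i$ has $|r_i(w_0)|\ge\alpha\|x_i\|\delta/N$. Samples that survive this call to Trim have $r_i(w_0)^2\le4N\rho(w_0)^2$. From then on,
$$\|\Sigma_S\|\le L\exp(O(\ell)).\tag{4}$$

For $1\le t\le T$ let $W_t^+=(\eta\Sigma_S-I)_+^{2t}$ and $W_t^-=(I-\eta\Sigma_S)_+^{2t}$. Put $W_0^+=I$ and $W_0^-=0$. Then $M^t=(-1)^t(W_t^+)^{1/2}+(W_t^-)^{1/2}$. Define the potentials
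$$\Phi=\|r(w_S)\|_S^2,\qquad\Phi_t^+=\operatorname{tr}(\Sigma_SW_t^+),\qquad\Phi_t^-=\operatorname{tr}(I-\eta\Sigma_S)_+^{2t+1}.$$
Deleting samples never increases $\Phi$ or $\Phi_t^+$, and never decreases $\Phi_t^-$.

Call a run *typical* if, for all $t\le T$, all $i\in S$ and both signs,
$$\|XM^te\|_S^2\ge\frac{c\alpha^2}{T^2}\operatorname{tr}(\Sigma_SM^{2t}),\qquad\big(x_i^\top(W_t^\pm)^{1/2}e\big)^2\le C\ell\alpha^2\,x_i^\top W_t^\pm x_i.\tag{5}$$
Given the past, a run is typical with probability at least $1/2$. For the second family, use Gaussian tails, $\|w_S\|\le\alpha$ and a union bound. For the first, note that the square of the Gaussian $x_i\cdot M^te$ is below $p^2$ times its variance with probability at most $p$. By Markov's inequality, such indices carry more than half of the total variance with probability at most $2p$. Take $p=1/(8T+8)$ and sum over $t$.

Suppose a typical run ends at time $t$ by deleting a set $J$. Lemma 15(c), (2) and (5) give
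$$\frac\tau3\Big(\nu_0^2+\Phi+\frac{c\alpha^2}{T^2}\operatorname{tr}(\Sigma_SM^{2t})\Big)\le\|r(w_t)\|_J^2\le3\|r(w_S)\|_J^2+C\ell\alpha^2\operatorname{tr}\big(\Sigma_J(W_t^++W_t^-)\big).$$
Put $\beta=c\tau/(T^2\ell)$ and $U=(\nu_0^2+\Phi)/\alpha^2+\operatorname{tr}(\Sigma_SM^{2t})$. At least one of three cases holds.

1. **$\|r(w_S)\|_J^2\ge\beta\alpha^2U$.** Then $\Phi+\nu_0^2$ shrinks by a factor $1-\beta$. It lies in $[\nu_0^2,5\rho(0)^2]$, so this happens $O(\ell/\beta)$ times.
2. **$\operatorname{tr}(\Sigma_JW_t^+)\ge\beta U$.** By Lemma 18(a), $\Phi_t^++\nu_0^2/\alpha^2$ shrinks by a factor $1-\beta$. By (4), this happens $O(T\ell/\beta)$ times for each $t$.
3. **$\operatorname{tr}(\Sigma_JW_t^-)\ge\beta U$.** By Lemma 18(b), $\Phi_t^-$ grows by at least $\eta\beta U$. We have $\operatorname{tr}(\Sigma_SW_t^-)\ge\mu\Phi_t^-/2$ and $\eta\mu/2\ge1/T$. So $\Phi_t^-+\nu_0^2/(\alpha^2L)$ grows by a factor $1+\beta/T$. As $\Phi_t^-\le d$, this happens $O(T\ell/\beta)$ times for each $t$.

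Thus there are $O(T^2\ell/\beta)=O(T^4\ell^2/\tau)$ typical runs. By Azuma's inequality, the total number of runs is of the same order with probability $1-\delta$. Each run has at most $T+1$ steps, and $\tau\ge\epsilon$. ∎

### A.2 Proof of Theorem 9

Let $Q$ be any $k$ indices. Write $\nabla\mathcal R_P(0)=a\sqrt{s/2}\,u$, with $a\ge0$ and $\|u\|=1$. By (R2), $a\sqrt{s/2}\le2\|w^*\|+\omega\nu$. Since $\omega\le2\theta$ and $s\ge100\theta$, either hypothesis gives $a^2\le\theta\rho(0)^2$.

Place every outlier at $x=\sqrt{s/(2\epsilon)}\,u$ with label $y=a/\sqrt\epsilon$. Then
$$\nabla\mathcal R_{[N]}(0)=0,\qquad\Sigma_{[N]}=\Sigma_P+\tfrac s2uu^\top.$$
The eigenvalues of $\Sigma_{[N]}$ lie in $[1/2,1+3s/4]$, while $\Lambda=1+s$. So $M=I-\eta\Sigma_{[N]}$ has norm at most some $q<1$ independent of $d$. Until a deletion occurs, $w_t=M^tw_0$.

The outliers' loss at $w$ is at most $2a^2+s(u\cdot w)^2$. By Lemma 15(a), Trim is idle whenever
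$$2\theta\rho(0)^2+s(u\cdot w)^2\le6\theta\rho(w)^2.\tag{6}$$
This holds at $w=0$. It remains to check it along the sequence $w_t=M^tw_0$.

For a fixed unit vector $u'$, we have $\mathbf E\sum_{t\ge t_0}|u'\cdot w_t|\le\alpha q^{t_0}/(1-q)$. Apply this to $u$ and to $w^*/\|w^*\|$, and choose $t_0$ large but independent of $d$. With probability as close to one as we wish, all $t\ge t_0$ satisfy $s(u\cdot w_t)^2\le\theta\rho(0)^2$ and $\rho(w_t)^2\ge\rho(0)^2/2$. These imply (6).

For $t<t_0$, the variables $u\cdot w_t$ are centered with variance at most $\alpha^2$. By interlacing, at least $d-1$ eigenvalues of $M$ have modulus at least $|\eta-1|-2\omega\ge1/8$. Hence $\min_{t<t_0}\|w_t\|\to\infty$ in probability as $d\to\infty$, and (6) holds again. ∎

## B Proofs for Learning Nonlinear Neurons

### B.1 Proof of Theorem 13

For a fixed set $S$, put $A=\frac\eta2\Sigma_S\succ0$ and $F=\frac\eta2\mathcal R_S$. Line 3 of Algorithm 2 becomes
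$$v'=-Av-\nabla F(\bar w),\qquad\bar w'=\bar w+v+v'.\tag{7}$$

**Lemma 17.** *(a) The energy $E=F(\bar w)+\frac12v^\top(I-A)v$ is nonincreasing along (7).*

*(b) Let $(m,u)$ be the difference of two states $(\bar w,v)$, and let $p$ be the difference of their gradients $\nabla F(\bar w)$. Put $z=(I+A)m+(I-A)u$ and*
$$V=\tfrac14z^\top(I+A)^{-1}z+\tfrac12u^\top A^{-1}(I+A)^{-1}(I-A)u.$$
*After both states take one step,*
$$V'\le V-\tfrac12\|p\|_{A^{-1}}^2-\tfrac12\|(I-A)u\|^2_{A^{-1}}.\tag{8}$$

**Proof.** (a) By Property 10 and $\nabla F(\bar w)=-v'-Av$,
$$F(\bar w')-F(\bar w)\le-(v'+Av)\cdot(v+v')+\tfrac12\|v+v'\|_A^2.$$
The right side equals $-\frac12\|v+v'\|^2-\frac12v'^\top(I-A)v'+\frac12v^\top(I-A)v$, which proves (a).

(b) From (7), $u'=-Au-p$ and $z'=z-2p$. Put $\chi=p^\top(I+A)^{-1}(I-A)u$. The two terms of $V$ change by
$$-p\cdot m-\chi+p^\top(I+A)^{-1}p$$
and
$$-\tfrac12\|(I-A)u\|_{A^{-1}}^2+\chi+\tfrac12p^\top A^{-1}(I+A)^{-1}(I-A)p.$$
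Their sum is $-p\cdot m+\frac12\|p\|^2_{A^{-1}}-\frac12\|(I-A)u\|^2_{A^{-1}}$.

The difference quotients of $\sigma$ lie in $[0,1]$, so $p=Hm$ for a symmetric matrix with $0\preceq H\preceq A$. Then $HA^{-1}H\preceq H$, which gives $\|p\|_{A^{-1}}^2\le p\cdot m$. This proves (8). ∎

We now prove the theorem. Exclude the finitely many $\eta$ for which $2/\eta$ is an eigenvalue of some $\Sigma_S$. Let $S$ be the final set, and count time from the last perturbation, or from the start if there is none. Trim is idle for $t\ge1$, so
$$\|r(\bar w_t)\|^2_{S\cap Q}+\|Xv_t\|^2_{S\cap Q}\le6\tau\rho(\bar w_t,v_t)^2.\tag{9}$$
Below, $C'$ and $c'$ are positive and may depend on the data and the orbit, but not on $t$.

**Step 1: The orbit grows at most polynomially.** A convex function with $1$-Lipschitz derivative $\sigma$ has Bregman divergence at least $\frac12(\sigma(z)-\sigma(z^*))^2$. Property 11 and Cauchy–Schwarz give $\|h\|_S\ge\gamma\bar D/2$. Therefore
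$$2\mathcal R_S(w)\ge2\mathcal R_S(w^*)+2\nabla\mathcal R_S(w^*)\cdot\Delta+\gamma^2\bar D^2/4.$$
By (R2) and (9), with $\bar D$ evaluated at $\bar w_t$,
$$\Lambda\|v_t\|^2-\|Xv_t\|_S^2\ge\tfrac g2\Lambda\|v_t\|^2-6\tau(\bar D^2+\nu^2+\nu_0^2).$$
Adding these and using $6\tau\le\gamma^2/4$ gives
$$\tfrac4\eta E_t\ge\tfrac g2\Lambda\|v_t\|^2-C'(1+\|\bar w_t\|).$$
Since $E_t\le E_0$, we get $\|v_t\|^2\le C'(1+\|\bar w_t\|)$. By (7), $\|\bar w_t\|\le\|\bar w_0\|+2t\max_{j\le t}\|v_j\|$. Hence $\|v_t\|\le C't$ and $\|\bar w_t\|\le C't^2$.

**Step 2: Almost surely $A\prec I$.** Fix any set $S$ with $A\succ0$ and $\|A\|>1$. Then $V$ is negative in some direction: take $u$ to be a top eigenvector of $A$, and choose $m$ so that $z=0$.

Consider two distinct states on a line in this direction. Their difference has $V<0$. We always have $-V\le C'\|u\|^2$, and $I-A$ is invertible. So (8) gives $-V'\ge(1+c')(-V)$ at every step, and the two orbits separate exponentially.

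Each such line therefore contains at most one state whose orbit grows at most quadratically. By Fubini's theorem, these states form a Borel set of measure zero. There are finitely many sets $S$, and the initial and perturbed states have conditional densities. Almost surely they avoid all these null sets. Step 1 then forces $A\prec I$ for the final set. In particular, $S$ is flat and $V$ is positive definite.

**Step 3: $\mathcal R_S$ has a stationary point.** It suffices to find an ellipsoid around $w^*$ on whose boundary $\nabla\mathcal R_S(w)\cdot\Delta>0$. The minimum of $\mathcal R_S$ over that ellipsoid is then interior.

If $b=\infty$, monotonicity and Property 11 give $\nabla\mathcal R_S(w)\cdot\Delta\ge\nabla\mathcal R_S(w^*)\cdot\Delta+\gamma D^2$. This is positive for large $D$.

Suppose $b<\infty$. Apply (8) to the orbit and its shift by one step. Since $V\ge0$, we get $v_{t+1}-v_t\to0$. By (7), $v_t+(I+A)^{-1}\nabla F(\bar w_t)\to0$. Now $\|A(I+A)^{-1}\|\le1/2$ and $\|\Sigma_S^{-1/2}\nabla\mathcal R_S(w)\|\le\|r(w)\|_S$, so
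$$\|v_t\|_\Sigma\le2\|Xv_t\|_S\le\|r(\bar w_t)\|_S+o(1).$$
Put $\rho_b^2=b^2+\nu^2+\nu_0^2$ and $q_t=\|r(\bar w_t)\|^2_{S\cap Q}$, which is bounded in $t$. The inliers contribute at most $3\rho_b^2$ to $\|r(\bar w_t)\|_S^2$. Thus (9) gives $q_t\le6\tau(4\rho_b^2+q_t)+o(1)$, and $q_t\le50\tau\rho_b^2$ for large $t$.

Changing $w$ moves each residual by at most $b$. Hence $\|r(w)\|^2_{S\cap Q}\le200\tau\rho_b^2$ for every $w$. Lemma 16 therefore applies whenever $D=b$, and gives
$$\nabla\mathcal R_S(w)\cdot\Delta\ge\gamma b\,(15b/16-30\mathcal E)>0.$$

**Step 4: Convergence and error.** A stationary point, together with $v=0$, is a fixed point of (7). Compare the orbit with it using (8). This shows that the orbit is bounded, that $v_t\to0$, and that $\nabla F(\bar w_t)\to0$.

Any limit point $\widehat w$ is thus stationary. The value of $V$ relative to $(\widehat w,0)$ is nonincreasing and tends to zero along a subsequence, so the whole orbit converges. Passing to the limit in (9) shows that Lemma 16 applies at $\widehat w$, with $Y=-Z$. Hence $\gamma\bar D\le\gamma\bar D/16+30\gamma\mathcal E$. This gives $\bar D\le32\mathcal E<b$, so $D\le32\mathcal E$. ∎

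### B.2 Proof of Theorem 14

With zero labels, the inliers follow a noiseless linear model with weight vector $0$. By Appendix A.1, the first stage ends with a flat set, and all its subsets are flat. That proof applies with the present $\tau$, because the identity satisfies Property 11 for every $\gamma\le1/2$. Lemma 15(d) bounds the deletions of both stages together.

In the second stage, Lemma 16 applies at every step by Lemma 15(b). Put $z=\|Z\|_{\Sigma^{-1}}$. Expand the update and use $\|Y\|^2\le2L\,Y\cdot\Delta$, $\|Z\|^2\le Lz^2$ and $\eta L\le2$. This gives
$$\|\Delta'\|^2\le\|\Delta\|^2-\tfrac\eta8\big(\gamma D\bar D-2zD-z^2/2\big).$$
If $\bar D\ge480\mathcal E$, then $z\le\gamma\bar D/8$, and $\|\Delta\|^2$ falls by at least $\eta\gamma D\bar D/16$. Otherwise $D<480\mathcal E$, and both $\|\Delta\|^2$ and $\|\Delta'\|^2$ are $O(\mathcal E^2/\mu)$. Once the second case occurs, this bound persists.

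Until then $\|\Delta\|\le R$, so $D\bar D\ge\mu\|\Delta\|^2\min\{1,b/(R\sqrt\mu)\}$. The decrease is therefore geometric, which gives the stated number of steps. ∎

## C Probability Theory

### C.1 Proof of Lemma 4

We use [18, Theorem 5.39]. If an $n\times d'$ matrix has independent isotropic sub-Gaussian rows, then with probability $1-2e^{-ct^2}$ all its singular values lie within $C\sqrt{d'}+t$ of $\sqrt n$.

Apply this to the clean rows $(\Sigma^{-1/2}x_i,\xi_i/\nu)$, omitting the last coordinate if $\nu=0$. There are at most $(e/5\epsilon)^{5k}$ subsets of size $5k$. Take $t^2=Ck\log(1/\epsilon)$ and a union bound. Since $k\ge d+\log(1/\delta)$, this proves (R1) for all subsets of the original clean sample.

Next apply the theorem to all $N$ rows with $t^2=C\log(4/\delta)$. Subtracting the contribution of the at most $5k$ rows outside $G$ proves (R2). ∎

### C.2 Proof of Lemma 12

Case 1 follows from (R2). For the other cases let $D>0$ and $h(x)=\sigma(w\cdot x)-\sigma(w^*\cdot x)$. The Paley–Zygmund inequality gives $\Pr(|\Delta\cdot x|\ge D/2)\ge p_0$, where $p_0>0$ depends only on $K$.

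For the ReLU, $h(x)-h(-x)=\Delta\cdot x$. By symmetry, the event $|h(x)|\ge D/4$ has probability at least $p_0/2$. On this event, $h(x)\,\Delta\cdot x\ge D^2/16$.

For a sigmoidal activation, consider the event that $|\Delta\cdot x|\ge D/2$ and $|w^*\cdot x|\le C\|w^*\|_\Sigma$. By Chebyshev's inequality it has probability at least $p_0/2$. On this event, $h(x)\,\Delta\cdot x\ge aD\bar D/4$.

Each event is a Boolean combination of boundedly many halfspaces. As $w$ varies, these events form a class of VC dimension $O(d)$. By the VC inequality, with probability $1-\delta$, all their empirical frequencies are within $O(\sqrt\epsilon)$ of their probabilities. For small $\epsilon$, every $G$ therefore contains at least $p_0N/4$ samples in the event. The remaining terms of $\langle h,X\Delta\rangle_G$ are nonnegative. ∎

## D Mathematical Tools

**Lemma 18.** *Let $0\preceq A'\preceq A$, and let $f$ be convex.*

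*(a) If $f$ is nondecreasing, then $\operatorname{tr}(A'f(A'))\le\operatorname{tr}(A'f(A))$.*

*(b) If $f$ is differentiable, then $\operatorname{tr}f(A')\ge\operatorname{tr}f(A)+\operatorname{tr}\big(f'(A)(A'-A)\big)$.*

**Proof.** Part (b) is Klein's inequality [9]. Part (a) appears in [14] for powers. Let $u_j$ be orthonormal eigenvectors of $A'$, with eigenvalues $\lambda_j\ge0$. Jensen's inequality gives
$$u_j^\top f(A)u_j\ge f(u_j^\top Au_j)\ge f(\lambda_j).$$
Multiply by $\lambda_j$ and sum over $j$. ∎
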